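# Sparse Reward Poisoning of Nash Learners in Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits the rewards in an offline dataset can control the policies that a group of agents learn. The known attack on general-sum games makes the target policy dominant, and its cost can be exponential in the number $n$ of agents. We ask what it costs to make the target only the unique Nash equilibrium, counting mixed equilibria. For every finite-horizon Markov game, we characterize the number of samples that must be corrupted, up to a factor $n$ and one sample per state and period. It is the number of joint actions needed to *pierce* the equilibria of the clean data, and the factor $n$ is tight up to a constant. In particular, if an accurately estimated game has a unique Markov perfect equilibrium, then $n+1$ corrupted samples per state and period force any deterministic policy. This attack uses large rewards. With bounded rewards and $L^1$ cost, we give a second attack whose cost is polynomial for every game that is dominance solvable with constant margin. Neither result extends to correlated equilibrium, where the cost remains exponential. We also find the exact asymptotic accuracy of the best defense against bounded attacks.

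## 1 Introduction

In offline multi-agent reinforcement learning (MARL), agents estimate a Markov game from recorded play and then follow an equilibrium of the estimate. Wu, McMahan, Zhu and Xie (2023) showed that whoever can edit the recorded rewards can choose the outcome. Their attacker makes a target policy a dominant strategy equilibrium of every game consistent with the poisoned data. Dominance must hold against all opposing actions. With $n$ agents and $A$ actions each, they exhibit datasets on which it costs at least of order $nA^{n-1}$ per state and period.

Wu et al. interpret this cost as the price of not assuming that the learners compute a Nash equilibrium. They leave open what an attack on Nash learners costs. Making the target *an* equilibrium is cheap, but it forces nothing while other equilibria remain. Making it the *only* equilibrium is a global, nonconvex requirement, since an edit that removes one equilibrium tends to create mixed equilibria elsewhere. One might therefore hope that the exponential size of the joint action space protects a large system. We show that it does not.

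### Our Contributions

Our main result characterizes the sparsest successful attack on every $n$-player general-sum Markov game. Say that a joint action *touches* an equilibrium if one player, acting alone, can give it positive probability. Let $\tau$ be the least number of joint actions that touch all unwanted equilibria. Any attack must corrupt at least $\tau$ samples. We prove that $n\tau+1$ samples suffice in a one-shot game, for any target (Theorem 3). Dictating the outcome is thus hardly more expensive than invalidating the existing equilibria. The result extends to Markov games and to arbitrary confidence widths (Theorem 4).

That attack inserts large outliers. We also treat the bounded rewards and $L^1$ cost of Wu et al. There, for any constant margin, the cost is at most a polynomial times the number of joint actions that survive iterated dominance (Theorem 7).

These results locate the source of the exponential cost. On the two-action hard instance of Wu et al., a unique Nash equilibrium can be installed with $\Theta(n)$ outliers, or with $O(n^3)$ bounded changes to the mean rewards. A unique correlated equilibrium is exponentially expensive in both models (Theorem 8). So the exponential gap lies between Nash and correlated equilibrium.

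Finally, learners who bound their rewards and deliberately tremble can withstand exponentially large budgets. We compute their optimal asymptotic accuracy (Theorem 11).

### Related Work

**Multi-Agent Reward Poisoning:** We use the data model and confidence sets of Wu et al. (2023). Wu et al. (2024a, 2024b) install unique Nash equilibria in two-player zero-sum games, where uniqueness of a pure equilibrium reduces to linear inequalities. McMahan et al. (2025) install strict equilibria in general-sum games, but a strict Nash equilibrium need not be unique. Han et al. (2026) study equilibrium control with discrete rewards. Ma, Wu and Zhu (2022) and Liu and Lai (2023) study online attacks. We know of no earlier instance-by-instance estimate of the cost of Nash uniqueness in general-sum games.

**Unique Implementation:** Monderer and Tennenholtz (2004) implement outcomes in undominated strategies, and the divide-and-conquer contracts of Segal (2003) and Winter (2004) rely on iterated dominance. These works charge only for payments made in equilibrium, whereas we charge for every edit. Govindan, Laraki and Pahl (2023) make an equilibrium of index $+1$ unique by adding strategies. Our action sets are fixed and our target need not be an equilibrium.

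**Paths and Homotopies:** Our first attack acts much like the barrier term in Harsanyi's (1975) logarithmic tracing procedure, and our second uses his linear tracing homotopy. The idea of a tube that carries an equilibrium along a path comes from the query lower bounds of Hirsch, Papadimitriou and Vavasis (1989) and Babichenko (2016). They design the whole game, while we must insert the path into a given one. Our correlated lower bound uses an elementary case of Viossat's (2008) link between uniqueness and strictness.

**Defenses:** Nika et al. (2024, 2026) give corruption-robust algorithms for offline zero-sum games and for multi-agent preference data. Our defense uses Selten's (1975) trembles and is related to the smooth equilibria of Daskalakis et al. (2024).

## 2 Preliminaries

**Normal-form games.** There are $n\ge2$ players with $A\ge 2$ actions each. We call the elements of the joint action space $\mathcal A$ *cells*. Two cells are *adjacent* if they differ in exactly one coordinate. A game is a map $u:\mathcal A\to\mathbb R^n$. A mixed profile $x$ is a product distribution on $\mathcal A$, and functions on $\mathcal A$ extend to mixed profiles by expectation. Put
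$$\operatorname{Gap}_u(x)=\max_{i,a_i}\big[u_i(a_i,x_{-i})-u_i(x)\big].$$
An *equilibrium* is a pure or mixed profile with zero gap. A profile is *$\varepsilon$-well-supported* if every action it uses is within $\varepsilon$ of a best response.

**Markov games.** A Markov game has a finite state space $\mathcal S$, horizon $H$, transitions $P_h$ and mean reward vectors $R_h$. For a possibly randomized Markov policy $\pi$, set $V^\pi_{H+1}=0$ and
$$Q_h^\pi(s,a)=R_h(s,a)+\sum_{s'}P_h(s'\mid s,a)V^\pi_{h+1}(s'),\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)).$$
The policy is a *Markov perfect equilibrium* (MPE) if each $\pi_h(s)$ is an equilibrium of the stage game $Q^\pi_h(s,\cdot)$. A *bandit game* has $H=|\mathcal S|=1$.

**Offline MARL.** A dataset consists of episodes of $H$ samples. Each sample records a state, a cell and a reward vector. As in Wu et al. (2023), every triple $(h,s,a)$ appears at least once. Let $\overline N$ be the largest visit count, and let $\hat R,\hat P$ be the empirical rewards and transitions of the clean data.

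**Definition 1 (Plausible games).** A Markov game is *plausible* for a dataset if, at each $(h,s,a)$, every player's mean reward is within $\rho^R_h(s,a)$ of the empirical mean, and the transition is within $\rho^P_h(s,a)$ of the empirical one in $\ell_1$.

The widths are finite, may be zero, and do not change when rewards are edited. We write $\bar\rho$ for the largest reward width.

### Attack Model

The attacker sees the data, has a deterministic target policy $\pi^\dagger$, and may edit only rewards. The data, widths and target form an instance $I$. When the stage is clear, we write $t=\pi^\dagger_h(s)$.

**Rationality.** Each learner plays its part of some MPE of some plausible game. Different learners may select different games and equilibria. This is a stronger assumption than avoiding dominated actions, and in general it requires the learners to see each other's rewards.

**Definition 2 (Success).** An attack *succeeds* if $\pi^\dagger$ is the only MPE of every game that is plausible for the poisoned data.

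**Cost.** We consider two models.

- In the *outlier model*, rewards are arbitrary reals. We let $C_0(I)$ be the least number of samples changed by a successful attack.
- In the *bounded model*, all recorded, poisoned and plausible rewards lie in $[0,1]$. We let $C_1(I)$ be the infimum of the $L^1$ change over successful attacks. This is the bounded model of Wu et al. after rescaling.

Success can be checked one stage at a time. All proofs are in the appendix.

**Lemma 1.** *The policy $\pi^\dagger$ is the only MPE of a Markov game if and only if, for all $h$ and $s$, the only equilibrium of $Q_h^{\pi^\dagger}(s,\cdot)$ is $\pi^\dagger_h(s)$.*

## 3 Poisoning Framework

**Failure of the obvious attacks.** Consider the game below, with target $(t_1,t_2)$.

| $\mathcal A_1\setminus\mathcal A_2$ | $t_2$ | $e_2$ |
|---|---|---|
| $t_1$ | $(0,0)$ | $(0,1)$ |
| $e_1$ | $(1,0)$ | $(1,1)$ |

No bonus at the target alone removes the equilibrium $(e_1,e_2)$. Divide and conquer does remove it: make $t_1$ dominant, then make $t_2$ the best response to $t_1$. With $n$ players, however, the first of these steps already edits $2^{n-1}$ cells. A sparse attack has to use the fact that Nash learners randomize independently.

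### Bandit Game Setting

**Definition 3 (Piercing number).** A cell $a$ *touches* a mixed profile $x$ if $x_{-i}(a_{-i})>0$ for some player $i$. A set touches $x$ if one of its cells does. For a set $U$ of games, $\tau_t(U)$ is the least size of a set that touches every equilibrium $x\ne t$ of every game in $U$.

If no edited cell touches an equilibrium, that equilibrium survives. The next lemma shows that this obstacle is the only one, once the edited cells are connected to the target.

Let $T$ be a connected set of cells containing $t$, and let $d_T(a)$ be the distance from $a$ to $t$ within $T$. For $L>1$, define
$$\Phi(a)=\begin{cases}L^{-d_T(a)}&a\in T,\\0&a\notin T.\end{cases}$$
The game $u+M\Phi$ gives every player the same bonus $M\Phi(a)$.

**Lemma 2.** *Let $U$ be a compact set of games, and suppose $T$ touches every equilibrium of every $u\in U$. There is an $L$ such that, for all sufficiently large $M$ and all $u\in U$, the only equilibrium of $u+M\Phi$ is $t$. Every unilateral deviation from $t$ loses at least $M/2$.*

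The proof tracks the expected bonus $c$ at an equilibrium. If $c$ is small, the profile is nearly an equilibrium of $u$, so some player can profit by deviating into $T$. If $c$ is not small, the growth of $\Phi$ toward $t$ forces every player to put some weight on the target. That makes $c$ very large, which in turn forces all the weight onto the target.

Joining each cell of a piercing set to $t$ by a shortest path gives the characterization.

**Theorem 3.** *Let $U$ be the set of plausible games for a clean bandit dataset in the outlier model. Then*
$$\tau_t(U)\le C_0(I)\le n\,\tau_t(U)+1.$$

The theorem and its construction have several consequences.

1. The target hardly matters, because changing $t$ changes $\tau_t(U)$ by at most one.
2. Suppose the widths are zero. If corrupting $k$ samples can invalidate all existing equilibria, then corrupting $nk+1$ samples can force any target.
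3. The bonus is common to all players, so cooperative games stay cooperative and potential games stay potential games.
4. The rewards at the target can be left truthful by editing $n(A-1)$ more cells. Subtracting $M\,\mathbf 1[a_{-i}=t_{-i}]$ from player $i$'s payoff cancels the bonus at $t$ and changes no best response.
5. Estimating each cell by a median or trimmed mean gives little protection. The attacker can shift all samples in $T$, of which there are at most $\overline N|T|$.

### Markov Game Setting

With several periods, the attacker has a further tool. Editing a target cell changes continuation values, and hence changes earlier stage games everywhere. The characterization must account for this.

Let $g=(g_h(s))$ assign a vector in $\mathbb R^n$ to each stage. Let $\mathcal V_h(g)$ be the set of value functions $V_h^{\pi^\dagger}$ that arise when transitions are plausible and the reward at each target cell is within its width of the corresponding entry of $g$. Let $U_{h,s}(g)$ be the compact set of games
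$$a\mapsto R_h(s,a)+\sum_{s'}P_h(s'\mid s,a)V(s'),$$
where $R_h(s,\cdot)$ and $P_h(\cdot\mid s,\cdot)$ are plausible for the *clean* data and $V\in\mathcal V_{h+1}(g)$. Define
$$\tau(I)=\min_g\sum_{h,s}\tau_{\pi^\dagger_h(s)}\big(U_{h,s}(g)\big).$$

**Theorem 4.** *Every instance in the outlier model admits a successful attack, and*
$$\tau(I)\le C_0(I)\le n\,\tau(I)+H|\mathcal S|.$$

The attack uses the same $M$ at every stage. The large bonuses then shift all continuation values by a constant, which has no strategic effect under any transition kernel.

The attacker can also choose $g$ so that the target has the same values as a genuine equilibrium. This gives a bound that involves neither the number of actions nor the number of samples.

**Corollary 5.** *Let $G$ be a Markov game with $m<\infty$ MPEs. There is $\rho_0>0$ such that, whenever all plausible games for the clean data are entrywise within $\rho_0$ of $G$, every target satisfies*
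$$C_0(I)\le(n+1)H|\mathcal S|+n(m-1).$$

### Bounded Reward Setting

Clipping rewards blocks the attack above, so the bounded model needs a different construction.

Fix $\gamma\in(0,1]$. An action is *$\gamma$-dominated* if some mixed strategy earns at least $\gamma$ more against every remaining action profile of the other players. Remove such actions one at a time until none is left. Call the resulting product set $B=\prod_iB_i$ the *$\gamma$-surviving set*.

**Lemma 6.** *Let $u$ have payoffs in $[0,1]$ and $\gamma$-surviving set $B$, and let $t$ be any cell. There is a game $v$ with payoffs in $[0,1]$ such that:*

- *$v$ differs from $u$ on at most $|B|\,(nA)^{O(1/\gamma^2)}$ cells;*
- *$v_i(t)=1$ for all $i$;*
- *$t$ is the only $(\gamma/4)$-well-supported profile of $v$.*

The construction picks $e\in B$ and a path from $e$ to $t$. Near $B$ and the path, it gradually replaces $u$ by a game in which $e$ is dominant. In a thinner tube around the path, it rewards each player for switching to the target once all earlier players have switched. A variance bound shows that the gradual replacement creates no equilibria, even though its radius does not grow with $n$.

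**Theorem 7.** *In the bounded model, let $B_{h,s}$ be the $\gamma$-surviving set of $\hat R_h(s,\cdot)$. If $(H+1)\bar\rho\le\gamma/4$, then for every target*
$$C_1(I)\le\overline N\,(nA)^{O(1/\gamma^2)}\sum_{h,s}|B_{h,s}|.$$

For fixed $\gamma$, the cost is polynomial whenever each $B_{h,s}$ is a single cell. The permitted widths do not shrink with $n$. The constant in the exponent is large, and we have not optimized it.

## 4 Cost Analysis

**Overview of results:** We first compare solution concepts on one instance and show that the factor $n$ in Theorem 4 is needed. We then identify limits of bounded attacks.

**Setup:** The *hard instance* of Wu et al. (2023) is the bandit dataset in which each cell appears $N$ times and player $i$ receives $\mathbf 1[a_i\ne t_i]$. We take a common width $\rho\in(0,1/8]$.

### Cost Bounds on the Hard Instance

**Theorem 8.** *On the hard instance, the following hold.*

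*(a) Making $t$ the only correlated equilibrium of every plausible game requires at least $(A^n-1)/(nA)$ samples in the outlier model. In the bounded model it requires $L^1$ cost at least $N\rho(A^n-1)/2$.*

*(b) For Nash equilibrium,*
$$\frac{(A-1)^n}{nA}\le C_0\le n(A-1)^n+1,\qquad N\rho(A-1)^n\le C_1\le N(A-1)^n(nA)^{O(1)}.$$

*(c) If $A=2$, then $C_1\le2Nn^3$.*

Strict dominance and iterated strict dominance both imply a unique correlated equilibrium. Part (a) therefore applies to every attack based on them. For $A=2$ the comparison is as follows.

| Attack goal | Samples, outlier model | $L^1$ cost, bounded model |
|---|---|---|
| Dominant strategies | $\ge2^{n-1}$ | $\ge Nn2^{n-1}$ (Wu et al. 2023) |
| Unique correlated equilibrium | $\ge(2^n-1)/(2n)$ | $\ge N\rho(2^n-1)/2$ |
| Unique Nash equilibrium | $\le n+1$ | $\le2Nn^3$ |

For $A\ge3$ the Nash cost is still exponential, but only because the instance has $(A-1)^n$ pure equilibria.

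**Proposition 9.** *On the hard instance with $A=2$, we have $\tau(I)=1$ and $C_0(I)\ge(n-1)/2$.*

Take $H=1$ and one copy of this instance per state. This shows that the factor $n$ in Theorem 4 is tight up to a constant for every positive value of $\tau(I)$.

### Limits of Bounded Attacks

The outliers in Lemma 2 sometimes have to be exponentially large. In particular, the piercing number does not determine $C_1$.

**Proposition 10.** *Let $n$ be even, and let $u$ consist of $n/2$ separate games of matching pennies with payoffs in $\{0,1\}$. Changing one cell can make any pure target the unique equilibrium. However, every $v$ with $\|v-u\|_1<\frac12(4/3)^{n-1}$ has a fully mixed equilibrium.*

This game resists small $L^1$ changes because its equilibrium spreads over many cells. Learners can create the same effect in any bandit game by trembling. Let
$$\operatorname{ent}(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\ln(A-1).$$
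This function increases from $0$ to $\ln A$ on $[0,1-1/A]$. A *defense* is a map $\mathcal L$ from poisoned mean rewards to mixed profiles.

**Theorem 11.** *Fix $A$ and $\kappa\in(0,\ln A)$. With $u$ and $v$ ranging over games with payoffs in $[0,1]$,*
$$\lim_{n\to\infty}\ \inf_{\mathcal L}\ \sup_{\|u-v\|_1\le e^{\kappa n}}\operatorname{Gap}_u(\mathcal L(v))=\operatorname{ent}^{-1}(\kappa).$$

This is consistent with Theorem 7, because a trembling learner uses poor actions with small probability and so is not well-supported. The reward bound is also needed. Against trembling opponents, one large outlier at $t$ makes every target action the unique best response.

## 5 Conclusion

The number of samples needed to control Nash learners is governed by how easily the existing equilibria can be pierced. A game with few equilibria can be redirected to any deterministic policy by a few corrupted samples, however large its joint action space. Bounding the rewards does not by itself restore an exponential cost, but bounding them and trembling does.

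Two questions remain. We do not have a matching instance-by-instance characterization of $C_1$. We also give no efficient method for finding a smallest piercing set, although the attack works from any piercing set.

## Appendix: Proofs

### Proof of Lemma 1

If the stage condition holds, backward induction shows that $\pi^\dagger$ is an MPE and that every MPE agrees with it.

Conversely, suppose $\pi^\dagger$ is an MPE and $Q_h^{\pi^\dagger}(s,\cdot)$ has another equilibrium $x$. Play $x$ at $(h,s)$ and follow $\pi^\dagger$ elsewhere in periods $h,\dots,H$. Fill in the earlier periods by backward induction. The result is a second MPE. ∎

### Proof of Lemma 2

**Constants.** Let $\omega>0$ bound $|u_i(a)-u_i(a')|$ over all $u\in U$, players $i$ and cells $a,a'$. The profiles not touched by $T$ form a compact set $Z$, and $\operatorname{Gap}$ is continuous and positive on $U\times Z$. Hence there is $\varepsilon>0$ such that $T$ touches every profile in the compact set
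$$X=\{x:\operatorname{Gap}_u(x)\le\varepsilon\text{ for some }u\in U\}.$$
Set
$$\theta=\min\Big\{\frac{\varepsilon}{2(\varepsilon+\omega)},\frac1{8n}\Big\},\qquad L=\frac{|T|}{\theta},\qquad f(x)=\max_{i,a_i}\Phi(a_i,x_{-i}).$$
The continuous function $f$ is positive at every profile touched by $T$. So $f\ge\delta$ on $X$ for some $\delta>0$. Take any
$$M>\max\{(\varepsilon+\omega)/\delta,\ 8n\omega\,\theta^{-n}\}.$$

Let $x$ be an equilibrium of $u+M\Phi$ with $u\in U$, and put $c=M\Phi(x)$. For all $i$ and $a_i$,
$$u_i(a_i,x_{-i})+M\Phi(a_i,x_{-i})\le u_i(x)+c.$$
Since $\Phi\ge0$, this gives
$$\operatorname{Gap}_u(x)\le c\qquad\text{and}\qquad Mf(x)\le c+\omega.\tag{1}$$

**Step 1: $c>\varepsilon$.** Otherwise $x\in X$ by (1), and then $M\delta\le Mf(x)\le\varepsilon+\omega$. This contradicts the choice of $M$.

**Step 2: weight on the target.** Each $a\in T\setminus\{t\}$ has a neighbor $a'=(a_j',a_{-j})\in T$ with $\Phi(a')=L\Phi(a)$. Therefore
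$$x(a)\Phi(a)\le x_{-j}(a_{-j})\Phi(a')/L\le f(x)/L.$$
For every player $i$, we also have $x(t)\Phi(t)\le x_i(t_i)f(x)$. Summing over $T$ gives $\Phi(x)\le(x_i(t_i)+\theta)f(x)$. By (1),
$$x_i(t_i)\ge\frac{c}{c+\omega}-\theta\qquad\text{for all }i.\tag{2}$$

**Step 3: amplification.** Step 1 and (2) give $x_i(t_i)\ge\theta$ for all $i$. Thus $c\ge Mx(t)\ge M\theta^n\ge8n\omega$. Applying (2) again gives $x_i(t_i)\ge1-1/(4n)$, so $x_{-i}(t_{-i})\ge3/4$ for every $i$.

It follows that $\Phi(t_i,x_{-i})\ge3/4$. For $a_i\ne t_i$ we have $\Phi(a_i,x_{-i})\le1/L\le1/8$. So $t_i$ beats every other action by at least $5M/8-\omega\ge M/2$, and $x=t$. An equilibrium exists by Nash's theorem, so $t$ is the unique one and has the stated margin. ∎

### Proof of Theorems 3 and 4

Theorem 3 is the case $H=|\mathcal S|=1$ of Theorem 4.

Consider any attack. Let $D_{h,s}:\mathcal A\to\mathbb R^n$ be the change in the empirical means at $(h,s)$, and let $g$ list the poisoned means at the target cells. The constraints in Definition 1 are separate for different triples $(h,s,a)$. Moreover, $V_{h+1}^{\pi^\dagger}$ depends only on target cells in later periods. So, as the Markov game ranges over those plausible for the poisoned data, $Q_h^{\pi^\dagger}(s,\cdot)$ ranges exactly over
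$$U_{h,s}(g)+D_{h,s}.\tag{3}$$

**Lower bound.** Suppose the attack succeeds. Let $x\ne t$ be an equilibrium of some $u\in U_{h,s}(g)$. If the support of $D_{h,s}$ did not touch $x$, adding $D_{h,s}$ would change none of the payoffs $u_i(a_i,x_{-i})$. Then $x$ would remain an equilibrium, contradicting (3) and Lemma 1. So this support has at least $\tau_t(U_{h,s}(g))$ cells, each containing a corrupted sample. Summing over stages gives $C_0(I)\ge\tau(I)$.

**Upper bound.** Let $g^*$ attain the minimum defining $\tau(I)$. At each stage, take a smallest piercing set for $U_{h,s}(g^*)$. Let $T_{h,s}$ consist of $t$ and a shortest path from each of its cells to $t$. This set is connected, and
$$|T_{h,s}|\le n\,\tau_t(U_{h,s}(g^*))+1.$$

Let $E_{h,s}$ equal $g^*_h(s)-\hat R_h(s,t)$ at $t$ and zero elsewhere. Put $U'_{h,s}=U_{h,s}(g^*)+E_{h,s}$. An equilibrium of $u+E_{h,s}$ is either touched by $t$ or is an equilibrium of $u$ other than $t$. Thus $T_{h,s}$ touches every equilibrium of every game in $U'_{h,s}$.

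Apply Lemma 2 at each stage to obtain $\Phi_{h,s}$, and choose one $M$ large enough for all stages. Implement $D_{h,s}=E_{h,s}+M\Phi_{h,s}$ by editing one sample in each cell of $T_{h,s}$.

The poisoned target means are $g^*+M$. Since transition probabilities sum to one,
$$\mathcal V_{h+1}(g^*+M)=\mathcal V_{h+1}(g^*)+(H-h)M.$$
By (3), the plausible stage games are $U'_{h,s}+M\Phi_{h,s}$ up to an additive constant. Each has $t$ as its only equilibrium, and Lemma 1 completes the proof. ∎

### Proof of Corollary 5

Fix an MPE $\pi^*$ of $G$, with values $V^*$ and stage games $Q_h^*(s,\cdot)$. Let $m_{h,s}$ be the number of equilibria of $Q_h^*(s,\cdot)$. The construction in Lemma 1 turns each stage equilibrium other than $\pi^*_h(s)$ into an MPE other than $\pi^*$. These MPEs are distinct, because the last period in which one differs from $\pi^*$ identifies the stage equilibrium it came from. Hence $\sum_{h,s}(m_{h,s}-1)\le m-1$.

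Choose one cell in the support of each stage equilibrium. By compactness and continuity of $\operatorname{Gap}$, every equilibrium of a game close enough to $Q_h^*(s,\cdot)$ is close to an equilibrium of $Q_h^*(s,\cdot)$. It therefore gives positive probability to a chosen cell.

Using the transitions of $G$, set
$$g_h(s)=V_h^*(s)-\sum_{s'}P_h(s'\mid s,\pi_h^\dagger(s))V_{h+1}^*(s').$$
The hypothesis implies $\bar\rho\le\rho_0$. By backward induction, $\mathcal V_h(g)$ lies within $O(\rho_0)$ of $V_h^*$, and $U_{h,s}(g)$ lies within $O(\rho_0)$ of $Q_h^*(s,\cdot)$. The constants depend only on $G$. For small $\rho_0$ we obtain
$$\tau(I)\le\sum_{h,s}m_{h,s}\le H|\mathcal S|+m-1.$$
Now apply Theorem 4. ∎

### Proof of Lemma 6

We use one property of $B$.

> $(\ast)$ If $x$ is not supported on $B$, then some player $i$ uses an action outside $B_i$ that is at least $\gamma$ worse in $u$ than a best response to $x_{-i}$.

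To see this, take the first action removed among those that $x$ uses. In particular, $B$ contains the support of an equilibrium and is nonempty. Fix $e\in B$.

**Two distances.** A *conflict* of a cell $a$ is a set $\{j,k\}$ with $j\le k$, $a_j\ne t_j$ and $a_k\ne e_k$. The case $j=k$ is allowed. Let $d_1(a)$ be the largest number of pairwise disjoint conflicts, and let $d_2(a)=|\{j:a_j\notin B_j\}|$. Define $d_1(a_{-i})$ and $d_2(a_{-i})$ in the same way, ignoring coordinate $i$.

For either distance $d$, the difference $d(a)-d(a_{-i})$ is $0$ or $1$. It equals $1$ for at most $2d(a)$ indices $i$. For $d_1$, this holds because any such $i$ must belong to a fixed largest family of disjoint conflicts.

The Efron–Stein inequality states that if $Y$ is a function of independent variables and $Y_i$ is any function not depending on the $i$th variable, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ (Boucheron, Lugosi and Massart 2013, Theorem 3.1). So for $a\sim x$ and $\mu=\mathbb E\,d(a)$, we have $\operatorname{Var}d(a)\le2\mu$. When $\mu>0$, Chebyshev's inequality gives
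$$\Pr[d(a)\le\mu/2]\le8/\mu.\tag{4}$$

**Construction.** Let $W=\lceil(400/\gamma)^2\rceil$ and $\eta=8/\sqrt W\le\gamma/50$. Define
$$\lambda(z)=\min\{1,\max\{0,2-z/W\}\},\qquad\Lambda_i(a_{-i})=\max_{\ell=1,2}\lambda(d_\ell(a_{-i})),$$
$$J_i=\{a_{-i}:a_j=t_j\text{ for all }j<i,\text{ and }d_1(a_{-i})\le1\}.$$
The new payoffs are
$$v_i(a)=\begin{cases}\mathbf 1[a_i=t_i]&a_{-i}\in J_i,\\(1-\Lambda_i)\,u_i(a)+\Lambda_i\,\mathbf 1[a_i=e_i]&\text{otherwise.}\end{cases}$$
Since $t_{-i}\in J_i$, we have $v_i(t)=1$, and $t$ is an equilibrium.

**Number of edited cells.** An edited cell has $d_1(a)\le2W$ or $d_2(a)\le2W$. At most $|B|(nA)^{2W}$ cells satisfy the second condition.

Suppose $d_1(a)\le2W$. Delete the at most $4W$ coordinates in a largest family of disjoint conflicts, so that no conflict remains. The remaining coordinates agree with $t$ up to the first disagreement, and with $e$ from there on. So $a$ is within distance $4W$ of one of the cells $(t_1,\dots,t_k,e_{k+1},\dots,e_n)$, where $0\le k\le n$. There are at most $(n+1)(nA)^{4W}$ such cells $a$.

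**Concentration.** Fix a mixed profile $x$. Put $\mu_\ell=\mathbb E\,d_\ell(a)$ and $\bar\lambda=\max_\ell\lambda(\mu_\ell)$. We claim that
$$\mathbb E|\Lambda_i-\bar\lambda|\le\eta\qquad\text{for all }i.\tag{5}$$
It suffices to bound $\mathbb E|\lambda(d_\ell(a_{-i}))-\lambda(\mu_\ell)|$ by $4/\sqrt W$ for each $\ell$.

If $\mu_\ell\le4W$, this quantity is at most $(1+\sqrt{8W})/W\le4/\sqrt W$, by the variance bound and because $\lambda$ is $(1/W)$-Lipschitz. If $\mu_\ell>4W$, then $\lambda(\mu_\ell)=0$. In that case $\lambda(d_\ell(a_{-i}))>0$ requires $d_\ell(a)\le2W$, which has probability at most $2/W$ by (4). This proves (5).

Now let $x$ be $(\gamma/4)$-well-supported in $v$, and write $q_i=x_{-i}(J_i)$.

**Case 1: $\bar\lambda<1$.** Then $\mu_1,\mu_2>W$. By (4), $q_i\le\Pr[d_1(a)\le2]\le8/W\le\eta$. Together with (5), this shows that $v_i(a_i,x_{-i})$ is within $2\eta$ of
$$w_i(a_i)=(1-\bar\lambda)u_i(a_i,x_{-i})+\bar\lambda\,\mathbf 1[a_i=e_i].$$

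Since $\mu_2>0$, property $(\ast)$ supplies a used action $a_i\ne e_i$ that loses at least $\gamma$ in $u$. Under $w_i$, it loses at least $(1-\bar\lambda)\gamma$ to a best response in $u$, and at least $2\bar\lambda-1$ to $e_i$. One of these numbers is at least $\gamma/3$. So in $v$ it loses at least $\gamma/3-4\eta>\gamma/4$, a contradiction.

**Case 2: $\bar\lambda=1$.** By (5), $v_i(a_i,x_{-i})$ is within $\eta$ of
$$w_i(a_i)=q_i\mathbf 1[a_i=t_i]+(1-q_i)\mathbf 1[a_i=e_i].$$
Every used action is therefore within $\gamma/4+2\eta<1/3$ of maximizing $w_i$. Since $\max w_i\ge1/2$, player $i$ uses only $e_i$ and $t_i$. When $e_i\ne t_i$, we also get
$$t_i\text{ used}\Rightarrow q_i\ge1/3,\qquad e_i\text{ used}\Rightarrow q_i\le2/3.\tag{6}$$

Suppose $x\ne t$, and let $i$ be the first player with $x_i(t_i)<1$. This player uses $e_i\ne t_i$, and all earlier players surely play the target. Hence
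$$\Pr[d_1(a)\le1]\le q_i\le2/3.\tag{7}$$
Since $d_1(e)=0$, this rules out $x=e$. Let $k$ be the last player with $x_k(e_k)<1$. This player uses $t_k\ne e_k$, so (6) gives
$$p:=\prod_{j<k}x_j(t_j)\ge q_k\ge1/3.$$

Under $x$ there are no singleton conflicts, and the larger index of any conflict is at most $k$. Thus $d_1(a)\le Y:=|\{j<k:a_j\ne t_j\}|$. By independence and the inequality $1/y-1\ge\ln(1/y)$,
$$\Pr[Y\le1]=p\Big(1+\sum_{j<k}\Big(\frac1{x_j(t_j)}-1\Big)\Big)\ge p\Big(1+\ln\frac1p\Big)\ge\frac{1+\ln3}{3}>\frac23.$$
Here we used that $p(1+\ln(1/p))$ increases on $(0,1]$. This contradicts (7), so $x=t$. ∎

### Proof of Theorem 7

Apply Lemma 6 to each game $\hat R_h(s,\cdot)$. An empirical mean can be moved to any value in $[0,1]$ at cost at most $\overline N$, and each cell has $n$ means. This gives the stated cost.

In a plausible game for the poisoned data, all target rewards lie in $[1-\bar\rho,1]$. So every $V^{\pi^\dagger}_{i,h+1}(s')$ lies in $[(H-h)(1-\bar\rho),H-h]$. As $a$ varies, $Q^{\pi^\dagger}_{i,h}(s,a)-v_i(a)$ therefore stays in an interval of length
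$$2\bar\rho+(H-h)\bar\rho\le\gamma/4.$$
Every equilibrium of the stage game is thus $(\gamma/4)$-well-supported in $v$, and so equals $t$. Lemma 1 finishes the proof. ∎

### Proof of Theorem 8

Let $v$ denote the poisoned means.

**(a)** We claim that for each $a\ne t$, some player $i$ with $a_i\ne t_i$ has an action $a_i'$ such that
$$v_i(a_i',a_{-i})>v_i(a)+\rho/2.\tag{8}$$
Suppose not. For each $i$ with $a_i\ne t_i$, raise $v_i(a)$ to $\max_{a_i'}v_i(a_i',a_{-i})$, and call the resulting game $w$. Every game entrywise within $\rho/2$ of $w$ that respects the reward range is plausible, and so has $t$ as an equilibrium. A tie could be broken against $t$, so $t$ is a strict equilibrium of $w$.

Now recommend $a$ with probability $\delta$ and $t$ otherwise. A player told $a_i\ne t_i$ knows that the cell is $a$ and is best responding. A player told $t_i$ assigns probability at least $1-\delta$ to $t$, and so is best responding when $\delta$ is small. This is a second correlated equilibrium of $w$, which proves the claim.

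In the bounded model, (8) forces $v_i(a)<1-\rho/2$, while the clean value is $1$. Each $a\ne t$ therefore costs at least $N\rho/2$. In the outlier model, (8) forces an edit at $a$ or at a neighbor of $a$. One edited cell serves at most $n(A-1)+1\le nA$ cells in this way.

**(b)** Let $B$ be the set of cells with $a_i\ne t_i$ for all $i$. Its $(A-1)^n$ cells are pure equilibria of the clean game, and one cell touches at most $nA$ of them. Target actions are strictly dominated in every clean plausible game, so $B$ touches all equilibria. Theorem 3 gives the bounds on $C_0$.

In the bounded model, if $a\in B$ has $v_i(a)\ge1-\rho$ for all $i$, then $a$ is an equilibrium of a plausible game. So each $a\in B$ costs at least $N\rho$. The upper bound is Theorem 7 with $\gamma=1$.

**(c)** For $A=2$, the clean payoff is $\mathbf 1[a_i=e_i]$. The construction in Lemma 6 therefore changes player $i$'s payoff only when $a_{-i}\in J_i$.

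The conflicts of $a_{-i}$ form a bipartite graph between players using $e$ and players using $t$. If no two conflicts are disjoint, deleting one player removes them all. So $a_{-i}$ is within distance one of one of the $n$ conflict-free strings of length $n-1$. Hence $|J_i|\le n^2$. At most $2n^3$ means change, each at cost at most $N$. ∎

### Proof of Proposition 9

Label the actions so that $t=(1,\dots,1)$ and the clean payoff is $\mathbf 1[a_i=0]$. The only equilibrium of any clean plausible game is $(0,\dots,0)$, so $\tau(I)=1$.

Suppose the poisoned means $v$ differ from the clean ones on $m$ cells, where $2m\le n-2$. We find an equilibrium of $v$ other than $t$.

Start with $F=\emptyset$. While some edited cell has exactly one or two ones outside $F$, add those players to $F$. Each cell is used at most once, so at least two players remain outside $F$. At the end, every cell with one or two ones outside $F$ is clean.

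For $j\notin F$, let $\beta_j(x_F)=-v_j(x_F,\mathbf 0)$. This is player $j$'s gain from action $1$ when the other outside players play $0$. Form an auxiliary game with the players in $F$ and one extra player who chooses $y\in[0,1]$. Player $k\in F$ receives
$$(1-y)\,v_k(x_F,\mathbf 0)+y\,x_k(0),$$
and the extra player receives $y\max_{j\notin F}\beta_j(x_F)$. Payoffs are continuous and affine in each player's own strategy. Kakutani's theorem therefore gives an equilibrium $(x_F,y)$.

In $v$, let the players in $F$ play $x_F$. Let a maximizing outside player $j$ play $1$ with probability $y$, and let the other outside players play $0$. By construction, $j$ and the players in $F$ are best responding. Another outside player $l$ gains $(1-y)\beta_l-y$ by switching. This is at most zero, because $y<1$ implies $\beta_l\le\beta_j\le0$. So the profile is an equilibrium in which some player surely plays $0$, and the attack fails. ∎

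### Proof of Proposition 10

The only equilibrium of $u$ is uniform, so Lemma 2 applies with $T=\{t\}$.

Identify mixed profiles with points of $[0,1]^n$, and consider the box $[1/4,3/4]^n$. In $u$, a player whose partner is $j$ gains $\pm(2x_j-1)$ by playing $1$ instead of $0$. On the faces $x_j=1/4$ and $x_j=3/4$, this gain has absolute value $1/2$ and opposite signs.

Passing to $v$ changes each gain on the box by at most $(3/4)^{n-1}\|v-u\|_1<1/2$, so these signs persist. By the Poincaré–Miranda theorem, $n$ continuous functions on a box have a common zero if the $j$th has opposite signs on the two faces in direction $j$. Hence all gains vanish at some point of the box, and that point is a fully mixed equilibrium of $v$. ∎

### Proof of Theorem 11

Let $\varepsilon^*=\operatorname{ent}^{-1}(\kappa)$.

**Upper bound.** Fix $\varepsilon\in(\varepsilon^*,1-1/A)$. Replace each action by the lottery that plays it with probability $1-\varepsilon$ and each other action with probability $\varepsilon/(A-1)$. Let $x=\mathcal L(v)$ be an equilibrium of $v$ restricted to mixtures of these lotteries. Then $\operatorname{Gap}_v(x)\le\varepsilon$.

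By concavity, each $x_j$ has entropy at least $\operatorname{ent}(\varepsilon)$. Its entries are at least $\varepsilon/(A-1)$. So $-\ln x_{-i}(a_{-i})$ is a sum of $n-1$ independent bounded variables, with mean at least $(n-1)\operatorname{ent}(\varepsilon)$.

Choose $\kappa'$ with $\kappa<\kappa'<\operatorname{ent}(\varepsilon)$. By Chebyshev's inequality, $x_{-i}(a_{-i})\le e^{-\kappa'n}$ except with probability $O(1/n)$. Thus, uniformly in $u$ and $v$,
$$|u_i(a_i,x_{-i})-v_i(a_i,x_{-i})|\le O(1/n)+e^{(\kappa-\kappa')n}.$$
Hence $\operatorname{Gap}_u(x)\le\varepsilon+o(1)$.

**Lower bound.** Fix $0<\varepsilon<\varepsilon'<\varepsilon^*$, a defense $\mathcal L$ and a cell $e$. Let $v_i(a)=\mathbf 1[a_i=e_i]$ and $x=\mathcal L(v)$. If $\operatorname{Gap}_v(x)>\varepsilon$, take $u=v$.

Otherwise $x_i(e_i)\ge1-\varepsilon$ for all $i$. Then $x_{-1}$ puts probability $1-O(1/n)$ on the Hamming ball of radius $\varepsilon'(n-1)$ around $e_{-1}$. By the standard volume bound, this ball has at most $e^{n\operatorname{ent}(\varepsilon')}$ points.

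Obtain $u$ by changing only player 1's payoffs on this ball. Pay $1$ for an action that is least likely under $x_1$, and $0$ for the others. For large $n$,
$$\|u-v\|_1\le2e^{n\operatorname{ent}(\varepsilon')}\le e^{\kappa n},\qquad\operatorname{Gap}_u(x)\ge1-1/A-O(1/n)>\varepsilon.$$
Letting $\varepsilon\to\varepsilon^*$ in both bounds proves the theorem. ∎
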